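\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{S^{d-1}}
\newcommand{\dataset}{\mathcal{D}}
\newcommand{\domx}{\mathcal{X}}
\newcommand{\domy}{\mathcal{Y}}

\newtheorem*{thma}{Theorem A}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Alpha shapes and convexity on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{CD}, Carlsson and DePaul proved that the logarithm of a
cosine similarity kernel density estimator is $c$-convex, and that
its super-level sets are homotopy equivalent to those of its
$c$-transform. In this paper, we give a short proof of their full
theorem. The estimator extends to a convex function on the ambient
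space, and the $c$-transform is the logarithm of its minimum on a
tangent hyperplane of the sphere. The homotopy equivalence then
follows from two one-line estimates, with no second derivatives,
reduction to the circle, or intermediate space.
\end{abstract}

\section{Introduction}

Given a point cloud $\dataset=\{x_1,\dots,x_N\}\subset\R^d$, one can
describe its shape by the super-level sets of a kernel density
estimator. These sets are thick in every ambient direction, so that
they are expensive to triangulate when $d$ is large. In \cite{CC1},
E.~Carlsson and J.~Carlsson showed for Gaussian kernels that Legendre
duality produces smaller sets with the same homotopy types. The
smaller sets lie in the convex hull of the data, and serve as
continuous analogs of alpha shapes.

\subsection{Spherical kernel functions}

In \cite{CD}, Carlsson and DePaul carried this over to point clouds
$\dataset\subset\sphere$, using the estimator and cost function
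\begin{equation}
\label{eq:kde}
f(x)=\sum_{i=1}^N a_i\,(x\cdot x_i)_+^t,\qquad
c(x,y)=-t\log\big((x\cdot y)_+\big).
\end{equation}
Here $a_i>0$, $t>1$, $u_+=\max(u,0)$, and $\log 0=-\infty$. The role
of the Legendre transform is played by the $c$-transform of optimal
transport. Their result, given in full as Theorem \ref{thm:main}
below, can be summarized as follows.

\begin{thma}[Carlsson--DePaul]
Let $\psi=\log f$, defined on the part of the sphere where $f>0$.
\begin{enumerate}
\item The function $\psi$ is $c$-convex, with an explicit transport
map $T$ onto the set $\{\psi^c>-\infty\}$.
\item The inclusion $\{\psi^c\geq a\}\subset\{\psi\geq a\}$ is a
homotopy equivalence, with homotopy inverse $T$.
\item Embedding the data in a larger sphere only extends $\psi^c$ by
$-\infty$.
\end{enumerate}
\end{thma}

The proof in \cite{CD} restricts to great circles, where a
computation of second derivatives in angular coordinates shows that
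$T$ is monotone. The two super-level sets are then compared with a
third space, $T^{-1}\{\psi^c\geq a\}$, by studying the fibers of $T$
and constructing a deformation retraction.

Our proof starts from the fact that the formula for $f$ defines a
convex function on all of $\R^d$. We show that
\[
\psi^c(y)=\log\min\{f(z):z\in\R^d,\ z\cdot y=1\}.
\]
The first item becomes the Lagrange multiplier rule for this minimum,
and the third follows by orthogonal projection. For the second, we
slide each point $x$ along the arc to $T(x)$. The tangent plane
inequality for $f$ shows that this motion preserves \emph{both}
super-level sets, so it supplies both of the required homotopies.
Beyond calculus, we use only the fact that a finitely generated
convex cone is closed.

\subsection{Relation to earlier work}

The homotopy along arcs is taken from \cite{CD}, where it is applied
to the third space. Convexity in the usual sense is used to prove
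$c$-convexity for Gaussian kernels in \cite{CC1}, and for
Kullback--Leibler kernels in the recent paper \cite{CC2}. Both of
those papers also pass through a third space to obtain the homotopy
equivalence.

It is known from work of Oliker \cite{Oliker} and Bertrand
\cite{Bertrand} that the $c$-transform for the cost $-\log(x\cdot y)$
expresses polar duality of convex bodies. Lemmas \ref{lem:min} and
\ref{lem:polar} are a form of this correspondence in which $f$ is
allowed to vanish. That the normalized gradient map does not decrease
a convex function on the sphere is the basis of the generalized power
method \cite{JNRS}. Finally, Zhang \cite[Section 2.2.2]{Zhang} has
obtained homotopy equivalences between sublevel sets of a ratio of
homogeneous convex functions and those of the polar ratio. The second
item of Theorem A is a statement of that kind, for the ratio
$\lVert z\rVert/f(z)^{1/t}$. We therefore claim no novelty for the
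principle that polarity preserves homotopy type. The contribution
here is the short direct proof of Theorem A, which assumes no result
from these papers.

\section{Background on optimal transport}

The following notions are standard; see \cite[Chapter 5]{Villani}.

\begin{defn}
\label{def:cconv}
Fix a cost $c:\domx\times\domy\to\R\cup\{\infty\}$ and a function
$\psi:\domx\to\R$. The \emph{$c$-transform}
$\psi^c:\domy\to\R\cup\{-\infty\}$ is
\begin{equation}
\label{eq:ctransform}
\psi^c(y)=\inf_{x\in\domx}\big(\psi(x)+c(x,y)\big),
\end{equation}
with the convention that $\psi^c(y)=-\infty$ if $c(x,y)=\infty$ for
every $x\in\domx$. We call $\psi$ \emph{$c$-convex} if
\begin{equation}
\label{eq:cconv}
\psi(x)=\sup_{y\in\domy}\big(\psi^c(y)-c(x,y)\big)
\end{equation}
for all $x\in\domx$. Its \emph{$c$-subdifferential} is
\[
\partial_c\psi=\{(x,y)\in\domx\times\domy:\psi^c(y)=\psi(x)+c(x,y)\}.
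\]
\end{defn}

The convention keeps $\psi^c$ in $\R\cup\{-\infty\}$, as is required
in \cite{CD}. For us it applies only when all the data points
coincide; see Remark \ref{rem:convention}.

\section{Alpha shapes and tangent hyperplanes}

We first record the properties of $f$ that we need, and then state
and prove the precise form of Theorem A.

\subsection{Convexity of the kernel functions}

From now on, we regard \eqref{eq:kde} as defining $f$ on all of
$\R^d$. Since $t>1$, the function $u\mapsto u_+^t$ is convex and
$C^1$. Hence so is $f$, and we have the tangent plane inequality
\begin{equation}
\label{eq:tangent}
\nabla f(x)\cdot(z-x)\leq f(z)-f(x)\qquad (x,z\in\R^d).
\end{equation}
We also have $f(\lambda z)=\lambda^tf(z)$ for $\lambda>0$, and
therefore $z\cdot\nabla f(z)=tf(z)$.

Let $\domx=\{x\in\sphere:f(x)>0\}$, which is called the support in
\cite{CD}, and let $\domy=\sphere$. Writing
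$\rho(z)=z/\lVert z\rVert$, define $T:\domx\to\domy$ by
\begin{equation}
\label{eq:T}
T(x)=\rho(\nabla f(x))
=\rho\Big(\sum_i a_i\,(x\cdot x_i)_+^{t-1}\,x_i\Big).
\end{equation}
This is the transport map of \cite[(3.5)]{CD}, with the weights $a_i$
restored to the printed formula. Because $x\cdot\nabla f(x)=tf(x)>0$,
it is well defined and continuous, and satisfies
\begin{equation}
\label{eq:acute}
0<x\cdot T(x)\leq 1.
\end{equation}

\begin{thm}[{\cite[Theorem 1]{CD}}]
\label{thm:main}
Let $f$ and $c$ be as in \eqref{eq:kde} with $t>1$, and let
$\psi=\log f:\domx\to\R$.
\begin{enumerate}
\item \label{item:cconv} The function $\psi$ is $c$-convex,
$\partial_c\psi$ is the graph of $T$, and
\[\im(T)=\{y\in\domy:\psi^c(y)>-\infty\}.\]
\item \label{item:homotopy} For $a\in\R$, put
$\domx(a)=\{\psi\geq a\}$ and $\domy(a)=\{\psi^c\geq a\}$. Then
$\domy(a)\subset\domx(a)$, and $T$ restricts to a map
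$\domx(a)\to\domy(a)$ which is a homotopy inverse of the inclusion.
\item \label{item:subspace} Suppose that $\dataset$ lies in a linear
subspace $V\subset\R^d$, and let $\bar\psi^c$ be the transform
obtained from the restriction of $f$ to $S(V)=V\cap\sphere$. Then
$\psi^c=\bar\psi^c$ on $S(V)$, and $\psi^c=-\infty$ elsewhere.
\end{enumerate}
\end{thm}

\subsection{Proof of Theorem \ref{thm:main}}

For $y\in\sphere$, let $P_y=\{z\in\R^d:z\cdot y=1\}$ be the
hyperplane tangent to the sphere at $y$. The map
$x\mapsto x/(x\cdot y)$ is a bijection from the open hemisphere
$\{x\in\sphere:x\cdot y>0\}$ to $P_y$, with inverse $\rho$. By
homogeneity,
\begin{equation}
\label{eq:key}
\psi(x)+c(x,y)=\log f\Big(\frac{x}{x\cdot y}\Big)
\qquad (x\in\domx,\ x\cdot y>0).
\end{equation}

\begin{lemma}
\label{lem:min}
The function $f$ attains a minimum on $P_y$, and
$\psi^c(y)=\log\min_{P_y}f$.
\end{lemma}

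\begin{proof}
Consider the set
\[
Q=\{u\in\R^N:\text{there is $z\in P_y$ with $u_i\geq z\cdot x_i$ for all $i$}\}.
\]
It is the sum of an affine subspace and the nonnegative orthant, and
so is a translate of a finitely generated convex cone. Such cones are
closed \cite[Theorem 19.1]{Rockafellar}. Since
$F(u)=\sum_i a_i|u_i|^t$ tends to infinity with $\lVert u\rVert$, it
has a minimizer $u^*$ on $Q$. Let $z^*\in P_y$ be a corresponding
point. For any $z\in P_y$, the vector $u$ with $u_i=(z\cdot x_i)_+$
lies in $Q$, so $f(z^*)\leq F(u^*)\leq F(u)=f(z)$.

By \eqref{eq:key}, the finite terms in \eqref{eq:ctransform} are the
logarithms of the positive elements of $f(P_y)$. As $P_y$ is
connected, $f(P_y)$ is an interval with least element $f(z^*)\geq0$.
So either its positive elements have infimum $f(z^*)$, or it is
$\{0\}$ and both sides of the formula are $-\infty$.
\end{proof}

Now fix $a\in\R$. Both super-level sets can be read off from the set
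\[B=\{z\in\R^d:f(z)<e^a\}.\]

\begin{lemma}
\label{lem:polar}
We have $\domx(a)=\sphere\setminus B$, and
\[
\domy(a)=\{y\in\sphere:z\cdot y<1\text{ for all }z\in B\}\subset\domx(a).
\]
\end{lemma}

\begin{proof}
The first equality is the definition. By Lemma \ref{lem:min}, we have
$y\in\domy(a)$ exactly when $B$ misses $P_y$. Since $B$ is convex and
contains $0$, this means that $z\cdot y<1$ on $B$. In that case
$y\notin B$, as $y\cdot y=1$.
\end{proof}

For $x\in\domx$ and $s\in[0,1]$, let
\[H(x,s)=\rho\big((1-s)x+sT(x)\big),\]
which is well defined and continuous by \eqref{eq:acute}.

\begin{lemma}
\label{lem:arc}
The map $T$ sends $\domx(a)$ into $\domy(a)$. For every $s$, the map
$H(\cdot,s)$ sends each of $\domx(a)$ and $\domy(a)$ into itself.
\end{lemma}

\begin{proof}
We test membership using Lemma \ref{lem:polar}. Let $x\in\domx(a)$
and $y=T(x)$. For $z\in B$, the right side of \eqref{eq:tangent} is
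negative, so
\begin{equation}
\label{eq:separate}
z\cdot y<x\cdot y\qquad\text{for all }z\in B.
\end{equation}
Since $x\cdot y\leq1$, this shows that $y\in\domy(a)$.

Write $w=H(x,s)=\alpha x+\beta y$ with $\alpha,\beta\geq0$, and note
that $\alpha+\beta\geq\lVert w\rVert=1$. By \eqref{eq:acute},
\[
w\cdot y=\alpha\,(x\cdot y)+\beta
\geq(\alpha+\beta)\,(x\cdot y)\geq x\cdot y.
\]
Thus $w\notin B$ by \eqref{eq:separate}, that is, $w\in\domx(a)$. If
moreover $x\in\domy(a)$, then for all $z\in B$ we have
\[
z\cdot w=\alpha\,(z\cdot x)+\beta\,(z\cdot y)
<\alpha+\beta\,(x\cdot y)=x\cdot w\leq1,
\]
so that $w\in\domy(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For item \ref{item:cconv}, note that every pair $(x,y)$ in
$\partial_c\psi$ has $x\cdot y>0$, because $\psi^c<\infty$. So does
every pair in the graph of $T$. Suppose then that $x\in\domx$ and
$x\cdot y>0$, and let $z=x/(x\cdot y)$. We have
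\[
(x,y)\in\partial_c\psi
\iff f(z)=\min_{P_y}f
\iff \nabla f(z)\in\R y
\iff T(x)=y.
\]
The first equivalence is \eqref{eq:key} together with Lemma
\ref{lem:min}. The second is the Lagrange multiplier condition, which
is sufficient by \eqref{eq:tangent}. The third holds because
$\nabla f(z)$ is a positive multiple of $T(x)$, and \eqref{eq:acute}
excludes $T(x)=-y$. Hence $\partial_c\psi$ is the graph of $T$.

The inequality $\psi(x)\geq\psi^c(y)-c(x,y)$ always holds, and we
have just shown that it is an equality at $y=T(x)$. This proves
\eqref{eq:cconv}, and shows that $\psi^c$ is finite on $\im(T)$.
Conversely, if $\psi^c(y)>-\infty$, then Lemma \ref{lem:min} gives a
minimizer $z\in P_y$ with $f(z)>0$. Then $x=\rho(z)$ lies in $\domx$,
and $T(x)=y$ by the equivalences above.

For item \ref{item:homotopy}, Lemmas \ref{lem:polar} and
\ref{lem:arc} provide the inclusion $\iota:\domy(a)\to\domx(a)$ and
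the map $T:\domx(a)\to\domy(a)$. By Lemma \ref{lem:arc}, $H$
restricts to a homotopy from the identity to $\iota T$ on $\domx(a)$,
and to one from the identity to $T\iota$ on $\domy(a)$.

For item \ref{item:subspace}, let $\pi$ be the orthogonal projection
onto $V$, so that $f=f\circ\pi$. If $y\notin V$, then $P_y$ meets
$V^\perp$, where $f$ vanishes, so $\psi^c(y)=-\infty$ by Lemma
\ref{lem:min}. If $y\in V$, then $\pi(P_y)=P_y\cap V$, so $f$ has the
same minimum on $P_y$ as on $P_y\cap V$. Applying Lemma \ref{lem:min}
in $\R^d$ and in $V$ gives $\psi^c(y)=\bar\psi^c(y)$.
\end{proof}

\subsection{Further remarks}

The following comments on the statement are not needed for the proof.

\begin{remark}
\label{rem:convention}
The convention in Definition \ref{def:cconv} applies at $y$ only if
every $x_i$ equals $-y$. Indeed, if $x_i\neq-y$, then $\rho(x_i+y)$
has positive dot product with both $x_i$ and $y$, so it lies in
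$\domx$ and has finite cost. In the exceptional case $T$ is constantly
$-y$, so $-\infty$ is the only value of $\psi^c(y)$ that is consistent
with item \ref{item:cconv}.
\end{remark}

\begin{remark}
The restriction $T:\domx(a)\to\domy(a)$ is described in \cite{CD} as
non-surjective. This should be read as ``not surjective in general,''
since it is onto when $N=1$. For an example, take
$f(u,v)=u_+^2+2v_+^2$ on $\R^2$, let $y=\rho(1,1)=T(\rho(2,1))$, and
let $a=\psi^c(y)$. If $y=T(x)$ with $\psi(x)\geq a$, then
$a=\psi(x)+c(x,y)$ forces $c(x,y)=0$, that is, $x=y$. But
$T(y)=\rho(1,2)\neq y$.
\end{remark}

\begin{remark}
The finiteness of $\dataset$ was used only to show that the minimum
in Lemma \ref{lem:min} is attained. This in turn is needed only for
the inclusion $\{\psi^c>-\infty\}\subset\im(T)$, which is stated in
\cite{CD} without a separate argument. With infima in place of
minima, the rest of the proof applies to any nonnegative convex $C^1$
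function $f$ that is positively homogeneous of degree $t$, the
hypothesis of item \ref{item:subspace} being $f=f\circ\pi$.
\end{remark}

\end{document}
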